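# THE DISTANCE TO SOLVABILITY IN LINEAR OPTIMIZATION IS UNIVERSAL FOR THE NORMS $\ell_1$, $\ell_2$, AND $\ell_\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cánovas, López, Parra, and Toledo expressed the distance from a linear program to the boundary of the set of solvable programs as the minimum of two distances to boundaries of convex sets. Their formula leaves out one class of unsolvable problems. We prove that the distance is then as complicated as polynomial optimization. All coefficients may be perturbed, each row is measured in the $p$-norm with $p\in\{1,2,\infty\}$, and the dimension is not fixed. Given a rational polynomial that is nonnegative on a rational polytope, both suitably normalized, we construct in polynomial time a rational linear program whose distance to solvability is an explicit increasing function of the minimum of the polynomial. Its set of nearest ill-posed problems is homotopy equivalent to the set of minimizers. For these three norms it follows that every positive real algebraic number is the distance to solvability of a rational linear program, and that deciding whether the distance is at most $1$ is complete for the existential theory of the reals.

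**Key words.** distance to ill-posedness, solvability, linear programming, universality, existential theory of the reals

**AMS subject classifications.** 90C31, 90C05, 68Q17, 14P10

**1. Introduction.** Since the work of Renegar [16], [17], the conditioning of a linear program has been measured by the size of the smallest perturbation that changes its status. A central aim of this theory is to express that size through the nominal data. For consistency this aim has been achieved for conic systems [11], [17] and for semi-infinite systems [4]. The present paper concerns solvability, that is, the existence of an optimal solution.

We consider problems in $\mathbb R^n$ of the form

$$\pi:\quad \text{Inf } c'x\quad\text{s.t. } a_t'x\ge b_t,\ t\in T, \tag{1}$$

where $T$ is finite and nonempty and the prime denotes transposition. Problems with the same $n$ and $T$ are compared by

$$\delta(\tilde\pi,\pi):=\max\Big\{\|\tilde c-c\|,\ \max_{t\in T}\|(\tilde a_t-a_t,\ \tilde b_t-b_t)\|\Big\}. \tag{2}$$

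Unless otherwise stated, both norms are $p$-norms. Let $\Pi_s$ be the set of solvable problems, and put

$$\Delta(\pi):=\delta(\pi,bd(\Pi_s)),\qquad \mathcal N(\pi):=\{\tilde\pi\in bd(\Pi_s)\mid \delta(\tilde\pi,\pi)=\Delta(\pi)\}.$$

For an unsolvable problem, $\Delta(\pi)$ is its *distance to solvability*.

Cánovas, López, Parra, and Toledo [5, Thm. 1] proved, for arbitrary index sets, that

$$\Delta(\pi)=\min\{\mathrm{dist}(0,bd(H)),\ \mathrm{dist}(0,bd(Z^-))\}, \tag{3}$$

with one possible exception. Here $H$ and $Z^-$ are convex sets recalled in section 2, and the two terms are the distances to ill-posedness for primal and dual consistency. The exception consists of the problems outside $cl(\Pi_s)$ for which the two terms are equal and smaller than $\|c\|$. In that case (3) sometimes holds and sometimes fails [5, Examples 3–6].

For rational data the right-hand side of (3) is rational if $p\in\{1,\infty\}$, and its square is rational if $p=2$. If $p=1$, it can be computed in polynomial time by linear programming. One might hope that a finer case analysis would complete (3) by expressions of the same kind.

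We show that this is impossible for $p\in\{1,2,\infty\}$. For instance, let $p\in\{1,\infty\}$, and let $f$ be a rational polynomial, nonnegative on a rational polytope $R$, with the normalization of Theorem 1. We construct a rational problem for which the right-hand side of (3) is $1$, whereas

$$\Delta(\pi)=1+\eta\min_R f$$

for an explicit rational $\eta>0$. Thus the error of (3) reproduces polynomial optimization exactly. The main difficulty is that (2) lets every coefficient move by the same amount, so no entry, not even a zero, can be held fixed in order to encode an equation.

Section 2 collects the results that we quote. Section 3 states the main theorem and proves a lemma that makes perturbable constraints behave like exact ones. Section 4 treats $p=1$ and $p=\infty$ by a single construction, and section 5 treats $p=2$. Section 6 derives the arithmetic, computational, and topological consequences. Section 7 discusses earlier work and the limits of the results.

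**2. Preliminaries.** As in [5], we associate with (1) the sets

$$A:=conv\{a_t,\ t\in T\},\qquad Z^\pm:=conv(A\cup\{\pm c\}),$$

$$C:=conv\{(a_t,b_t),\ t\in T\},\qquad H:=C+\mathbb R_+(0,-1).$$

We write $\|\cdot\|_*$ for the dual norm and $\mathbf 1$ for a vector of ones. For a polynomial $f$, the symbol $|f|$ denotes the sum of the absolute values of its coefficients. Monomials are written as products of variables, and polyhedra are given by rational linear inequalities. The coordinates of $\mathbb R^n$ are numbered from $0$, and $e_0$ is the first unit vector.

PROPOSITION 1 (see [5, Prop. 6] and [6]). *A problem* (1) *belongs to $bd(\Pi_s)$ if and only if one of the following holds:*

(i) $0\notin H$ *and* $0\in bd(Z^-)$;

(ii) $0\in bd(H)\cap bd(C)$;

(iii) $0\in bd(H)$ *and* $0\in bd(Z^+)$.

PROPOSITION 2. *The following statements hold.*

(i) ([13], [18, Thm. 10.5].) *For a cone $P$ given by rational homogeneous linear inequalities, one can compute in polynomial time $N\ge1$ such that the $\ell_1$-distance from any $z$ to $P$ is at most $N$ times the largest violation of these inequalities at $z$.*

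(ii) ([19], with triangulation [3] and Whitehead's theorem.) *A continuous surjection between compact semialgebraic sets whose fibers are convex is a homotopy equivalence.*

(iii) ([1].) *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_k$, and $x_ix_j=1$ has a solution in $[1/2,2]^d$.*

Here $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals. It contains NP.

LEMMA 1. *Suppose that $b_t>0$ for all $t$. If $\pi\in bd(\Pi_s)$, then there are $z\neq0$ and nonnegative multipliers $\lambda_c$ and $\lambda_t$, $t\in T$, not all zero, such that*

$$c'z\ge0,\qquad a_t'z\ge0,\quad \lambda_ta_t'z=0\quad(t\in T),\qquad \sum_t\lambda_ta_t=\lambda_cc. \tag{4}$$

*Conversely, if such a system holds with $\lambda_c=0$, then $\pi\in bd(\Pi_s)$.*

*Proof.* We have $0\notin C$, and $0\in H$ if and only if $0\in A$. In case (i) of Proposition 1, the relation $0\in Z^-\setminus A$ gives multipliers with $\lambda_c>0$. A vector $z$ supporting $Z^-$ at $0$ satisfies $a_t'z\ge0\ge c'z$. Multiplying $\sum\lambda_ta_t=\lambda_cc$ by $z$ yields (4). In case (iii), take $\lambda_c=0$ and let $z$ support $Z^+$ at $0$.

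Conversely, if (4) holds with $\lambda_c=0$, then $z$ supports $Z^+$ at $0$ and $(z,0)$ supports $H$ at $0$. So (iii) holds. □

**3. Universality of the distance to solvability.** Put $\Sigma:=\{u\in\mathbb R^d_+\mid\sum_ju_j\le1/2\}$. Our main result is the following.

THEOREM 1. *Let $p\in\{1,2,\infty\}$, and let $\mu_1,\dots,\mu_m$ be distinct monomials in $u_1,\dots,u_d$. One can compute in polynomial time a rational $\eta\in\,]0,1[$ with the following property.*

*Let $f=\sum_kf_k\mu_k$ be rational, with $|f|\le1/2$, and nonnegative on a nonempty rational polytope $R\subset\Sigma$. Let $\tau$ be its minimum on $R$ and $V$ its set of minimizers. Then one can construct in polynomial time a strictly feasible, unbounded problem $\pi$ with rational data such that:*

(i) $\Delta(\pi)=1+\eta\tau$ *if* $p\in\{1,\infty\}$, *and* $\Delta(\pi)=(1-\eta\tau)^{-1/2}$ *if* $p=2$;

(ii) $\mathcal N(\pi)$ *is homotopy equivalent to* $V$;

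(iii) *if some problem in $\mathcal N(\pi)$ has all its coefficients in a subfield $\mathbb F$ of $\mathbb R$, then $V\cap\mathbb F^d\ne\emptyset$;*

(iv) *if $p\in\{1,\infty\}$, both distances on the right-hand side of* (3) *equal $1$.*

*Proof.* Apply Lemma 2 below to the cores constructed in Theorem 2, for $p\in\{1,\infty\}$, and in Theorem 3, for $p=2$. For $p=1$, finish with the change of variables described at the start of section 4. □

*Remark* 1. Any rational polynomial on a nonempty rational polytope can be brought to this form by affine changes of its variables and its values. The fact that $\eta$ does not depend on the coefficients of $f$ will be needed in Corollary 1.

For the rest of this section we allow any semialgebraic norms satisfying

$$\|a\|_\infty\le\|a\|\le n\|a\|_\infty,\qquad \|(a,0)\|=\|a\|,\qquad \|(a,b)\|\ge\max\{\|a\|,|b|\}. \tag{5}$$

In particular, $\|\cdot\|_*\le\|\cdot\|_1$.

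A *core* consists of finitely many rational vectors $a_i\in\mathbb R^n$, $i\in D$, a rational vector $\kappa$, a rational number $\gamma\in\,]0,1]$, and a rational cone

$$P=\{z\mid z_0=0,\ \ell_k'z\ge0,\ k=1,\dots,k_0\}.$$

Fix a real number $\varepsilon\in[1,2]$. For $z,y\in\mathbb R^n$ and $\theta\in\mathbb R^D$, define the *margin*

$$\mathrm{mg}(z,y,\theta):=\min_{i\in D}\big\{a_i'(y-\theta_iz)-\varepsilon\|y-\theta_iz\|_*\big\}.$$

The core is *tight at level* $\varepsilon$ if, for every $z\in P$ with $\|z\|_*=1$ and $\kappa'z\le\varepsilon$, there are $y$ and $\theta$ such that

$$y_0\ge\gamma,\qquad\|y\|_1\le1/\gamma, \tag{6}$$

$$\|\theta\|_\infty\le1/\gamma,\qquad \mathrm{mg}(z,y,\theta)\ge\gamma(\varepsilon-\kappa'z). \tag{7}$$

Its *critical set* $\mathcal Z$ consists of those $z\in P$ with $\|z\|_*=1$ and $\kappa'z=\varepsilon$ for which there are vectors $\tilde a_i$ with

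$$\|\tilde a_i-a_i\|\le\varepsilon,\quad\tilde a_i'z\ge0\quad(i\in D),\qquad0\in conv\{\tilde a_i,\ i\in D\}. \tag{8}$$

Observe that

$$\|\tilde a_i-a_i\|\le\varepsilon\ \text{ and }\ \tilde a_i'z=0\quad\Longrightarrow\quad\tilde a_i'y\ge\mathrm{mg}(z,y,\theta). \tag{9}$$

In (8), each $\tilde a_i$ that has positive weight in the convex combination is orthogonal to $z$. Hence *every margin at a point of $\mathcal Z$ is nonpositive*.

LEMMA 2. *From a core one can construct in polynomial time, without knowing $\varepsilon$, a rational problem $\pi$ with the following properties. If the core is tight at level $\varepsilon\in[1,2]$ and $\mathcal Z\neq\emptyset$, then:*

(i) $\Delta(\pi)=\varepsilon$;

(ii) $\mathcal N(\pi)$ *is homotopy equivalent to* $\mathcal Z$;

(iii) *if a problem in $\mathcal N(\pi)$ has its coefficients in a subfield $\mathbb F$ of $\mathbb R$, then a positive multiple of some point of $\mathcal Z$ lies in $\mathbb F^n$.*

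*Moreover, $\pi$ is strictly feasible and unbounded if some $y$ satisfying* (6) *has $a_i'y>0$ for all $i\in D$.*

*Proof.* Rescale the $\ell_k$ so that $\|\ell_k\|_\infty\le\gamma^2/2$, and put $\ell_0:=0$. Let $N$ be given by Proposition 2(i) for $P$, and set

$$L:=2+n\max\{\|\kappa\|_\infty,\ \max_i\|a_i\|_\infty\},\qquad M:=32LN/\gamma^2.$$

The constraint vectors of $\pi$ are the $a_i$, $i\in D$, together with

$$q_k:=M(e_0+\ell_k)-\kappa,\qquad k=0,\dots,k_0.$$

All right-hand sides equal $3$, and $c:=-Me_0-\kappa$.

If $\delta(\tilde\pi,\pi)\le2$ and $y$ satisfies (6), then

$$\min\{\tilde q_k'y,\ -\tilde c'y\}\ge M\gamma/2-L/\gamma>0. \tag{10}$$

Taking $\tilde\pi=\pi$ proves the last assertion.

(i) Suppose that $\delta(\tilde\pi,\pi)\le\varepsilon$, so that all $\tilde b_t$ are positive, and that $\tilde\pi$ satisfies (4) with $\|z\|_*=1$ and nonzero multiplier vector. We claim that

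$$z\in P,\qquad\kappa'z=\varepsilon,\qquad\text{and only multipliers indexed by }D\text{ are nonzero.} \tag{11}$$

Put $\varsigma:=\varepsilon-\kappa'z\le L$. The inequalities $\tilde c'z\ge0$ and $\tilde q_k'z\ge0$ give

$$-Mz_0+\varsigma\ge0,\qquad Mz_0+M\ell_k'z+\varsigma\ge0.$$

Using $k=0$ we get $|z_0|\le\varsigma/M$, so $\varsigma\ge0$. Then $\ell_k'z\ge-2\varsigma/M$ for all $k$. Thus $z$ is within $2N\varsigma/M\le1/16$ of $P$. Normalizing a nearest point gives $\bar z\in P$ with

$$\|\bar z\|_*=1,\qquad\|\bar z-z\|_*\le4N\varsigma/M=\gamma^2\varsigma/(8L).$$

In particular, $\varepsilon-\kappa'\bar z\ge\varsigma/2$. Choose $y$ and $\theta$ for $\bar z$ according to (6) and (7). The margin is Lipschitz in its first argument with constant $L/\gamma$, so

$$\mathrm{mg}(z,y,\theta)\ge\gamma\varsigma/2-\gamma\varsigma/8\ge\gamma\varsigma/4.$$

By (9), $\tilde a_i'y\ge\gamma\varsigma/4$ whenever $i\in D$ and $\lambda_i>0$. Multiply $\sum_t\lambda_t\tilde a_t-\lambda_c\tilde c=0$ by $y$ and use (10). All terms are nonnegative, so the multipliers outside $D$ vanish, and then $\varsigma=0$. This proves (11).

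By (11), $c'z=-\varepsilon$, and hence $\|\tilde c-c\|\ge\varepsilon$. Lemma 1 now gives $\Delta(\pi)\ge\varepsilon$.

Conversely, take $z\in\mathcal Z$, vectors $\tilde a_i$ as in (8), and $z^*$ with $\|z^*\|=1=(z^*)'z$. Add $\varepsilon z^*$ to $c$ and to each $q_k$. Then $\tilde c'z=0$ and $\tilde q_k'z=M\ell_k'z\ge0$. By Lemma 1, the resulting problem lies in $bd(\Pi_s)$.

(ii) Let $\mathcal W$ be the set of triples $(\tilde\pi,z,\lambda)$ such that $\delta(\tilde\pi,\pi)\le\varepsilon$, $\|z\|_*=1$, $\lambda$ is a probability vector on $D$, and $\tilde\pi$ satisfies (4) with all other multipliers zero. This set is compact and semialgebraic. By the proof of (i), its projections on the first two factors are $\mathcal N(\pi)$ and $\mathcal Z$. Let $\mathcal K$ be its projection on the pairs $(z,\lambda)$. We check that the three maps in

$$\mathcal N(\pi)\longleftarrow\mathcal W\longrightarrow\mathcal K\longrightarrow\mathcal Z$$

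have convex fibers.

Complementarity in (4) is automatic when $\lambda_c=0$. For fixed $\tilde\pi$, the conditions on $z$ and on $\lambda$ are therefore independent. They are linear, since (11) allows us to replace $\|z\|_*=1$ by $\kappa'z=\varepsilon$. For fixed $(z,\lambda)$, the conditions on $\tilde\pi$ are convex. For fixed $z$, the condition on $\lambda$ is $0\in\sum_i\lambda_iK_i$, where $K_i:=\{a\mid\|a-a_i\|\le\varepsilon,\ a'z\ge0\}$. It is convex because each $K_i$ is convex and nonempty. Now apply Proposition 2(ii).

(iii) The cone $\{z\mid\tilde c'z\ge0,\ \tilde a_t'z\ge0,\ t\in T\}$ is nonzero and defined over $\mathbb F$. So it contains a nonzero point of $\mathbb F^n$. After normalization this point belongs to $\mathcal Z$, by (11). □

We say that a core *represents $V$ at level $\varepsilon$* if it has the following three properties:

- it is tight at level $\varepsilon$;
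- some $y$ satisfying (6) has $a_i'y>0$ for all $i\in D$;
- there is a homeomorphism $\mathcal Z\to V$ whose components are quotients of rational linear forms.

Lemma 2 then gives $\Delta(\pi)=\varepsilon$, as well as statements (ii) and (iii) of Theorem 1. In the next two sections $f$, $R$, $\tau$, and $V$ are as in that theorem. Note that $0\le\tau\le1/2$.

**4. The polyhedral norms.** Call a vector a *staircase* if its first entry is $1$, its entries are nonincreasing, and its last entry is at least $-1$. Let $J$ be the $n\times n$ matrix whose $j$th column consists of $j$ entries $1$ followed by $n-j$ entries $-1$, for $j=1,\dots,n$. The staircases are the convex combinations of these columns.

In this section $\|a\|$ denotes either $\|a\|_\infty$ or $\|J^{-1}a\|_1$. In the second case we put $\|(a,b)\|:=\|a\|+|b|$. Each entry of $J^{-1}a$ is half the sum or half the difference of two entries of $a$, so (5) holds. For both norms, staircases have norm $1$, and $\|z\|_*=\|z\|_1$ when $z\ge0$.

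Multiplying $c$ and all the $a_t$ by $J^{-1}$ is a rational change of variables in (1). It preserves solvability and turns the second norm into the $1$-norm. It therefore suffices to prove the following result.

THEOREM 2. *For either norm, one can construct in polynomial time a core representing $V$ at level $\varepsilon=1+\eta\tau$, where $\eta$ depends only on $d$ and the monomials. For the problem given by Lemma 2, both distances in* (3) *equal $1$.*

*Proof. Construction.* Enlarge and reorder the list of monomials so that $m\ge3$, $\mu_1=1$, and $\mu_k=u_{j(k)}\mu_{l(k)}$ with $l(k)<k$ for $k\ge2$. Set

$$K:=m^2+2,\qquad\sigma:=\frac1{25m(d+3)},\qquad\eta:=\frac\sigma{2mK},\qquad\gamma:=\frac1{2m^2}.$$

Introduce a further variable $w\in[0,1/2]$ and the probability vector

$$v(u,w):=\Big(u_1,\dots,u_d,\ w,\ 1-w-\sum_ju_j\Big).$$

For an affine function $\phi$ of $(u,w)$, let $[\phi]\in\mathbb R^{d+2}$ be the vector such that $[\phi]'v(u,w)=\phi(u,w)$ identically. Then $\|[\phi]\|_\infty\le|\phi|$.

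Let $D:=\{*\}\cup\{(k,\pm)\mid2\le k\le m\}$. Define linear forms in $g\in\mathbb R^m$ by

$$h_k(g):=g_k-u_{j(k)}g_{l(k)},\qquad B(g):=\eta K\sum_kf_kg_k-\eta(K-1)wg_1,$$

$$B_{(k,\pm)}(g):=B(g)\pm\sigma h_k(g),\qquad B_*(g):=B(g)-\sigma g_1.$$

The coefficient $B_{ik}$ of $g_k$ in $B_i$ is an affine function of $(u,w)$ with $|B_{ik}|\le2\sigma$. Put $B_{i0}:=B_{i,m+1}:=0$ and $E_{ik}:=B_{ik}-B_{i,k-1}$ for $1\le k\le m+1$. Then $\sum_kE_{ik}=0$.

Since $2(m-1)\ge m+1$, we can choose distinct indices $i_1,\dots,i_{m+1}$ in $D\setminus\{*\}$. Put $k_i:=k$ if $i=i_k$, and $k_i:=1$ for all other $i$. Let $S_{ik}:=\mathrm{sgn}(k_i-k)$.

Vectors of $\mathbb R^n$ will consist of the coordinate $0$ followed by $m+1$ blocks of length $d+2$. Let $\omega\in\mathbb R^{d+2}$ have entries $\omega_l:=1-2l/(d+3)$, $l=1,\dots,d+2$. Define $a_i=(a_{i0},a_i^1,\dots,a_i^{m+1})$ by

$$a_{*0}:=1+\sigma,\qquad a_{i0}:=1\quad(i\ne*),$$

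$$a_i^{k_i}:=\omega,\qquad a_i^k:=[E_{ik}+S_{ik}(1+\eta w)]\quad(k\neq k_i).$$

Finally, let $\kappa:=(0,[1+\eta w],\dots,[1+\eta w])$, and let $P$ be the cone generated by the vectors

$$z(u,w):=\frac1{m+1}\big(0,v(u,w),\dots,v(u,w)\big),\qquad u\in R,\quad w\in[0,1/2].$$

Inequalities for $P$ are obtained by equating the blocks and homogenizing the constraints on $(u,w)$. The vectors $z(u,w)$ are exactly the points of $P$ of dual norm $1$, and

$$\varepsilon-\kappa'z(u,w)=\eta(\tau-w).$$

*Tightness.* Let $z=z(u,w)$ with $w\le\tau$, and write $v=v(u,w)$. Take $g_k:=\mu_k(u)$ and $\psi_k:=g_k+\dots+g_m\in[0,m]$, with $\psi_{m+1}:=0$. Put

$$y:=(1,\psi_1v,\dots,\psi_{m+1}v),\qquad\theta_i:=(m+1)\psi_{k_i}.$$

These satisfy the size bounds in (6) and (7). The $k$th block of $y-\theta_iz$ is $(\psi_k-\psi_{k_i})v$. Thus

$$\|y-\theta_iz\|_*\le1+U_i,\qquad\text{where }\ U_i:=\sum_k|\psi_k-\psi_{k_i}|\le m^2.$$

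Summation by parts gives $\sum_k(\psi_k-\psi_{k_i})E_{ik}=B_i(g)$. Since $g_1=1$, all $h_k(g)$ vanish, and $\psi$ is nonincreasing, we obtain

$$a_i'(y-\theta_iz)=1+\eta Kf(u)-\eta(K-1)w+(1+\eta w)U_i.$$

Subtracting $\varepsilon(1+U_i)$ leaves $\eta K(f(u)-\tau)+\eta(K-1-U_i)(\tau-w)$. Therefore

$$\mathrm{mg}(z,y,\theta)\ge\eta K(f(u)-\tau)+\eta(\tau-w). \tag{12}$$

So the core is tight, and $\mathcal Z\subset\{z(u,\tau)\mid u\in V\}$. Also, $a_i'e_0>0$ for all $i$.

*The critical set.* Fix $\bar u\in V$, and evaluate the coefficients of $h_k$ and $B_i$ at $(\bar u,\tau)$. Following the chain $k,l(k),l(l(k)),\dots$ writes $g_k-\mu_k(\bar u)g_1$ as a combination of $h_2(g),\dots,h_m(g)$ with coefficients in $[0,1]$. Hence there are numbers $\nu_k\in[-1/2,1/2]$ such that

$$\sum_kf_kg_k-\tau g_1=\sum_{k\ge2}\nu_kh_k(g)\qquad\text{for all }g.$$

Define

$$\lambda_*:=\frac{\eta\tau}\sigma,\qquad\lambda_{(k,\pm)}:=\frac{1-\lambda_*}{2(m-1)}\mp\frac{\nu_k}{4m}.$$

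Since $0\le\lambda_*\le1/m$, this is a probability vector with $\lambda_i\ge1/(4m)$ for $i\ne*$. Substitution, using $\eta K=\sigma/(2m)$, gives

$$\sum_i\lambda_iB_i=0\ \text{ at }(\bar u,\tau),\qquad\sum_i\lambda_ia_{i0}=\varepsilon. \tag{13}$$

For all $i$ and $k$, regard $E_{ik}+S_{ik}\eta(w-\tau)$ as an affine function of $(u,w)$, and put

$$Y_i^k:=[E_{ik}+S_{ik}\eta(w-\tau)],\qquad\bar Y^k:=\sum_i\lambda_iY_i^k.$$

The entries of these vectors have absolute value at most $5\sigma$. With $\bar v:=v(\bar u,\tau)$, we have $\sum_k(Y_i^k)'\bar v=0$, and $(\bar Y^k)'\bar v=0$ by (13).

Let $\tilde a_i:=(a_{i0}-\varepsilon,Y_i^1,\dots,Y_i^{m+1})$, except that for $i=i_k$ we subtract $\bar Y^k/\lambda_{i_k}$ from the $k$th block. Then

$$\tilde a_i'z(\bar u,\tau)=0\quad(i\in D),\qquad\sum_i\lambda_i\tilde a_i=0.$$

The vector $a_i-\tilde a_i$ has entries $\varepsilon$ before block $k_i$ and $-\varepsilon$ after it. In block $k_i$, its entries differ from those of $\omega$ by at most $5\sigma+20m\sigma\le1/(d+3)$. So it is $\varepsilon$ times a staircase, and its norm is $\varepsilon$. This proves that $\mathcal Z=\{z(u,\tau)\mid u\in V\}$. The point $u$ is recovered by dividing entries of a block by the sum of that block.

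*The right-hand side of* (3). All constraint vectors of $\pi$, and also $-c$, have coordinate $0$ at least $1$. So both distances are at least $1$.

Let $\bar a$ be the mean of $a_{i_1},\dots,a_{i_{m+1}}$. Its first entry is $1$. Its other entries are within $5\sigma$ of those of the vector with blocks

$$\frac{(m+2-2k)\mathbf 1+\omega}{m+1},\qquad k=1,\dots,m+1.$$

The entries of this last vector, preceded by $1$ and followed by $-1$, decrease by steps of at least $2/((d+3)(m+1))\ge10\sigma$. Hence $\bar a$ is a staircase. Since $\bar a\in Z^-$ and $(\bar a,0)\in H$, both distances equal $1$. □

**5. The Euclidean norm.** The preceding construction uses a facet of the unit ball. For the Euclidean ball we first rewrite the polynomial problem in terms of points on circles.

For $r\in[-\frac{12}{13},\frac{12}{13}]^q$, put $s_j:=(1-r_j^2)^{1/2}\ge\frac5{13}$. An *$r$-form* is a rational affine function of $r$, and an *$s$-form* is a rational affine function of $s$. A *circle function* is the sum of an $r$-form and a rational polynomial in $s$ of degree at most $2$.

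LEMMA 3. *From $\mu_1,\dots,\mu_m$ one can compute in polynomial time a rational polytope $\mathcal R\subset[-\frac{12}{13},\frac{12}{13}]^q$, a vector $h$ of $s$-forms, circle functions $F_1,\dots,F_m$, and a rational $C_0\ge0$ with the following properties. Here $u$ denotes the first $d$ coordinates of $r$.*

(i) *We have $u\in\Sigma$ on $\mathcal R$, and each $u\in\Sigma$ has exactly one extension $r\in\mathcal R$ with $h=0$.*

(ii) *On all of $\mathcal R$, $F_k(r)$ differs from $\mu_k(u)$ by at most $C_0\|h\|_2^2$.*

*Proof.* Start with $\mathcal R=\Sigma$. The following operations add coordinates, linear constraints, and components of $h$, called residuals. Each operation preserves (i). A new variable with values in $[1/2,2]$ is stored as a coordinate after division by $3$.

*Inversion.* Let $x$ be an $r$-form with values in $[1/2,2]$. Add a variable $\bar x\in[1/2,2]$, two coordinates, and a residual:

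$$r_a=\tfrac5{26}(x+\bar x),\qquad r_b=\tfrac5{24}(x-\bar x),\qquad h_l:=\tfrac{13}5s_a-\tfrac{12}5s_b.$$

Impose $r_a\ge\frac5{13}$, which holds when $\bar x=1/x$. The error $\epsilon_l:=1-x\bar x$ satisfies

$$\epsilon_l=\big(\tfrac{13}5s_a\big)^2-\big(\tfrac{12}5s_b\big)^2=\tfrac{26}5s_ah_l-h_l^2. \tag{14}$$

In particular, $h_l=0$ if and only if $\bar x=1/x$.

*Squaring.* Let $x$ be an $r$-form with values in $[-1/2,1/2]$. Invert $1-x$ and $1+x$, obtaining variables $v_1$ and $v_2$. Then invert $(v_1+v_2)/2$, obtaining $v_3$, and impose $3/4\le v_3\le1$. Put $\mathrm{sq}(x):=1-v_3$. If $\epsilon_1,\epsilon_2,\epsilon_3$ are the three errors, expansion gives

$$\mathrm{sq}(x)-x^2=(1-x)(1+x)\epsilon_3-\tfrac12v_3(1+x)\epsilon_1-\tfrac12v_3(1-x)\epsilon_2. \tag{15}$$

*Products.* For $r$-forms $x_1,\dots,x_k$ with values in $[-1/2,1/2]$, put $X_1:=x_1$ and

$$X_j:=\mathrm{sq}\big(\tfrac12(X_{j-1}+x_j)\big)-\mathrm{sq}\big(\tfrac12(X_{j-1}-x_j)\big)\in[-\tfrac14,\tfrac14].$$

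We have $X_k-x_1\cdots x_k=\sum_{j\ge2}(X_j-X_{j-1}x_j)x_{j+1}\cdots x_k$. So (15) yields

$$X_k-x_1\cdots x_k=\sum_lW_l\epsilon_l, \tag{16}$$

where $l$ runs over the $6(k-1)$ inversions used and each $W_l$ is a product of at most $k$ $r$-forms. Arbitrary $r$-forms are handled by rescaling.

*Exchange.* Let $r_a$ be a coordinate with values in $I:=[\frac5{13},\frac{12}{13}]$. Add coordinates $r_b\in I$ and $r_c=(3r_a-4r_b)/5$, and the residual $h_l:=(3s_a+4s_b)/5-s_c$. Then

$$\Big(\frac{3s_a+4s_b}5\Big)^2-s_c^2=\frac{24}{25}(s_as_b-r_ar_b),$$

$$s_a^2s_b^2-r_a^2r_b^2=s_a^2-r_b^2=s_b^2-r_a^2.$$

Thus $h_l$, $s_a-r_b$, and $s_b-r_a$ agree up to positive factors that are bounded above and below by absolute constants. In particular, $h_l=0$ if and only if $r_b=s_a$, and this value lies in $I$.

Now let $\mu$ be a nonconstant monomial; the constant one needs no work. The product operation and (14) give an $r$-form $X$ with

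$$X-\mu(u)=\sum_l\tfrac{26}5W_ls_{a(l)}h_l-\sum_lW_lh_l^2. \tag{17}$$

We cancel the first sum up to second order. For each $l$ in (17), proceed in three steps.

1. An exchange at $r_{a(l)}$ gives a coordinate equal to $s_{a(l)}+O(\|h\|_2)$.
2. A product, by (14) and (16), gives an $r$-form equal to $\frac{26}5W_ls_{a(l)}+O(\|h\|_2)$.
3. Store an invertible affine image of this form, with values in $I$, as a new coordinate. An exchange at that coordinate gives an $s$-form $\nu_l=\frac{26}5W_ls_{a(l)}+O(\|h\|_2)$.

By (17), the circle function $X-\sum_l\nu_lh_l$ equals $\mu(u)+O(\|h\|_2^2)$.

All these estimates hold on the whole polytope. Only polynomially many operations are used, and each $r$-form $x$ is bounded by the sum of the absolute values of its coefficients. The displayed identities therefore give the rescalings and the implied constants explicitly, with polynomial bit length. □

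THEOREM 3. *For the Euclidean norm, one can construct in polynomial time a core representing $V$ at level $\varepsilon=(1-\eta\tau)^{-1/2}$, where $\eta$ depends only on $d$ and the monomials.*

*Proof. Construction.* Add the constraints $u\in R$ to the polytope $\mathcal R$ of Lemma 3, and put

$$F:=\sum_kf_kF_k+(C_0+1)\|h\|^2.$$

Then $F\ge f(u)+\|h\|^2$, with $F=f(u)$ when $h=0$. Hence $\min_{\mathcal R}F=\tau$, and $r\mapsto u$ maps the minimizers of $F$ bijectively onto $V$.

Adjoin a coordinate fixed at $0$, so that the corresponding $s_j$ is $1$. We can then write $F=\ell(r)+s'Qs$, with $\ell$ affine and $Q$ symmetric. Let $L\ge1$ be a rational bound for $|\ell|$ and for the sum of the absolute values of the entries of $Q$, valid for every $f$ with $|f|\le1/2$. Set

$$\alpha:=\frac1{100q},\qquad\eta:=\frac\alpha{1000L}.$$

Then $1\le\varepsilon\le1.001$. Add one more coordinate $r_0\in[0,3/4]$, and write $\bar r=(r_0,r)$ and $\bar s=(s_0,s)$. Consider the quadratic forms

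$$\Phi(\bar s):=\tfrac43s_0^2+\alpha\|s\|^2-2\eta s'Qs,$$

$$\Psi(\bar r,\xi):=\tfrac43r_0^2+\alpha\|r\|^2+\big(\tfrac23-\tfrac1{100}\big)\xi^2-2\eta\,\xi^2\ell(r/\xi).$$

Both $\Phi-s_0^2$ and $\Psi$ are positive definite. On $[0,3/4]\times\mathcal R$ we have

$$\Phi(\bar s)+\Psi(\bar r,1)=2-2\eta F(r), \tag{18}$$

$$\Psi(\bar r,1)=\tfrac43r_0^2+\tfrac23+\rho(r),\qquad\text{with }-0.011\le\rho(r)\le0.011. \tag{19}$$

A positive definite rational form can be written in polynomial time as a sum of squares of rational linear forms. To do so, diagonalize it, write each coefficient $a/b$ as $ab/b^2$, and expand $ab$ in binary. Thus

$$\Phi(\bar s)=\|\Gamma\bar s\|^2,\qquad\Psi(\bar r,\xi)=\|\Lambda(\bar r,\xi)\|^2$$

for rational matrices $\Gamma$ and $\Lambda$ of full column rank, where the first row of $\Gamma$ is $(1,0,\dots,0)$. Let $g_0,\dots,g_q$ be the columns of $\Gamma(\Gamma'\Gamma)^{-1}$, and let $k_0,\dots,k_{q+1}$ be those of $\Lambda(\Lambda'\Lambda)^{-1}$.

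Take $\mathbb R^n$ to be the product of the target spaces of $\Gamma$ and $\Lambda$. The core is

$$a_{j\pm}:=(g_j,\pm k_j)\quad(0\le j\le q),\qquad\kappa:=(0,k_{q+1}),\qquad\gamma:=1/(6n),$$

$$P:=\big\{\xi\,(0,\Lambda(\bar r,1))\ \big|\ \xi\ge0,\ \bar r\in[0,3/4]\times\mathcal R\big\}.$$

Inequalities for $P$ are obtained from those of $\mathcal R$ through the left inverse of $\Lambda$.

*Tightness.* Let $z=\xi(0,\Lambda(\bar r,1))$ be a unit vector in $P$. Then $\kappa'z=\xi$ and $a_{j\pm}'z=\pm\xi r_j$. By (19), $\xi\ge0.83$. Suppose that $\xi\le\varepsilon$. For $x\in[\xi,\varepsilon]$ put

$$\hat s_j(x):=(\varepsilon^2-x^2r_j^2)^{1/2}\in[\tfrac5{13}\varepsilon,\varepsilon],\qquad E(x):=\Phi(\hat s(x))+x^2\Psi(\bar r,1).$$

Expanding, we find

$$E(x)=\big(\tfrac43+\tfrac1{100}\big)\varepsilon^2+\big(\tfrac23-\tfrac1{100}\big)x^2-2\eta\Big(\sum_{i,j\ge1}Q_{ij}\hat s_i(x)\hat s_j(x)+x^2\ell(r)\Big).$$

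The derivative of each $\hat s_j$ has absolute value at most $13/5$. So the derivative of the last parenthesis has absolute value at most $8L$, and $dE/dx\ge1$ on $[\xi,\varepsilon]$.

Write $\hat s:=\hat s(\xi)$ and $y:=(\Gamma\hat s,0)$. Then $E(\xi)=\|y\|^2+1$, while (18) gives $E(\varepsilon)=2-2\eta\varepsilon^2(F(r)-\tau)$. Consequently,

$$1-\|y\|^2\ge(\varepsilon-\xi)+2\eta(F(r)-\tau)\ge0. \tag{20}$$

We have $y'z=0$ and $a_{j\pm}'y=\hat s_j>0$. With $\theta_{j\pm}:=\mp\xi r_j/\hat s_j$, the term of index $j\pm$ in the margin is

$$\frac{\varepsilon^2}{\hat s_j}-\varepsilon\Big(\frac{\varepsilon^2}{\hat s_j^2}-(1-\|y\|^2)\Big)^{1/2}\ \ge\ \frac{\hat s_j}2(1-\|y\|^2)\ \ge\ \frac{1-\|y\|^2}6.$$

Moreover, $y_0=\hat s_0\ge5/13$, $\|y\|_1\le n$, and $\|\theta\|_\infty\le12/5$. By (20) the core is tight, and every point of $\mathcal Z$ has $\xi=\varepsilon$ and $F(r)=\tau$.

*The critical set.* Let $r$ minimize $F$. By (19), there is exactly one $r_0\in[0,3/4]$ for which $z=\varepsilon(0,\Lambda(\bar r,1))$ is a unit vector. For this $z$ we have $E(\varepsilon)=2$, so $y$ and $z$ are orthonormal. Put

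$$\tilde a_{j\pm}:=a_{j\pm}\mp\varepsilon r_jz-\hat s_jy,\qquad\lambda_j:=(\Gamma'\Gamma\hat s)_j.$$

Then $\|\tilde a_{j\pm}-a_{j\pm}\|=\varepsilon$ and $\tilde a_{j\pm}'z=0$. Also, $\lambda_j\ge\varepsilon(\frac5{13}\alpha-2\eta L)>0$. Since $\sum_j\lambda_jg_j=\Gamma\hat s$ and $\sum_j\lambda_j\hat s_j=\|y\|^2=1$, we obtain

$$\sum_j\lambda_j(\tilde a_{j+}+\tilde a_{j-})=2y-2y=0.$$

Hence $z\in\mathcal Z$. The map with components $u_j=a_{j+}'z/\kappa'z$, $1\le j\le d$, is therefore a continuous bijection from the compact set $\mathcal Z$ onto $V$. □

**6. Consequences and counterexamples.** Throughout this section $p\in\{1,2,\infty\}$ is fixed, while $n$ and $T$ vary.

COROLLARY 1. *The values of $\Delta$ on problems with rational data are exactly the nonnegative real algebraic numbers. Each positive value is attained at a strictly feasible, unbounded problem.*

*Proof.* The number $\Delta(\pi)$ is first-order definable over $\mathbb Q$, and hence algebraic by quantifier elimination [3]. The problem with zero data has $\Delta=0$.

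Let $\beta>0$ be algebraic. Put $\zeta:=\beta$ if $p\ne2$, and $\zeta:=-\beta^{-2}$ if $p=2$. Let $\chi$ be the minimal polynomial of $\zeta$ and $\dot\chi$ its derivative. Choose $\psi\in\mathbb Q[x]$ with $\psi(\zeta)\dot\chi(\zeta)=1$. For a large integer $k$, the polynomial

$$G(x):=x-\chi(x)\psi(x)+k\chi(x)^2$$

has a strict local minimum at $\zeta$, and $G(\zeta)=\zeta$.

Let $\eta$ be given by Theorem 1 for the monomials $1,u,\dots,u^{\deg G}$. Choose rationals $\rho$ and $\xi$ with $\rho<\zeta<\rho+\xi/2$, and put

$$f(u):=\frac{G(\rho+\xi u)-\rho}{\eta|\rho|},\qquad R:=[0,1/2].$$

All coefficients of $f$ tend to $0$ with $\xi$. For small $\xi$, Theorem 1 therefore applies, with $\eta\tau=(\zeta-\rho)/|\rho|$.

If $p\neq2$, we obtain $\Delta(\pi)=\beta/\rho$. If $p=2$, take $\rho=-\rho_1^{-2}$ with $\rho_1>0$ rational; then $\Delta(\pi)=\beta/\rho_1$. Multiplying all data by a positive number multiplies $\Delta$ by that number, which completes the proof. □

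In particular, no rule that applies finitely many arithmetic operations, comparisons, and root extractions to the data can give $\Delta(\pi)$ for all linear programs. This remains so if the rule may also solve finitely many auxiliary linear programs.

COROLLARY 2. *Deciding whether $\Delta(\pi)\le1$ for a rational problem is $\exists\mathbb R$-complete. Hardness holds already for strictly feasible, unbounded problems. For $p\in\{1,\infty\}$, deciding whether* (3) *holds is $\exists\mathbb R$-hard, even when both distances on its right-hand side are known to equal $1$.*

*Proof.* Every condition in Proposition 1 asserts the existence of multipliers and of separating or supporting vectors. So the existence of $\tilde\pi\in bd(\Pi_s)$ with $\delta(\tilde\pi,\pi)\le1$ is an existential sentence of polynomial length.

For hardness, take a system as in Proposition 2(iii). Substitute $x_j=\frac12+3du_j$, and let $R:=[0,1/(2d)]^d$. Let $f$ be the sum of the squared residuals of the equations, scaled so that $|f|\le1/2$. By Theorem 1, $\Delta(\pi)\ge1$, with equality if and only if the system has a solution. The last assertion follows from Theorem 1(iv). □

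COROLLARY 3. (i) *Every nonempty compact semialgebraic set is homotopy equivalent to $\mathcal N(\pi)$ for some rational problem with $\Delta(\pi)=1$.*

(ii) *For every real algebraic number $\beta$, there is a rational problem with $\Delta(\pi)=1$ such that the coefficients of each problem in $\mathcal N(\pi)$ generate a field containing $\beta$.*

*Proof.* (i) The set is homeomorphic to a finite simplicial complex [3], say on $d$ vertices. Take $R:=\{u\ge0\mid\sum_ju_j=1/2\}$. Let $f$ be a small positive multiple of the sum of the monomials $\prod_{j\in S}u_j$ over all nonfaces $S$. The zero set of $f$ in $R$ realizes the complex, so Theorem 1(ii) applies.

(ii) After a rational affine change we may assume that $0<\beta<1/2$. Let $R\subset[0,1/2]$ be a rational interval isolating $\beta$ among the roots of its minimal polynomial $\chi$. Apply Theorem 1(iii) to a small positive multiple of $\chi^2$. □

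*Example* 1. Examples 5 and 6 of [5] show that a redundant constraint can change $\Delta$. In the problems of section 4, one such constraint removes the whole term $\eta\tau$. Add $\bar a'x\ge3$, where $\bar a$ is the mean used at the end of the proof of Theorem 2. The sets $A$, $Z^\pm$, $C$, and $H$ do not change.

Now replace $\bar a$ by $0$, and add $\mathbf 1$ to $c$ and to every other constraint vector. This perturbation has size $1$. For $z=z(u,0)$ with $u\in R$, we have $c'z=-1$, $q_k'z\ge-1$, and

$$(m+1)\,a_i'z\ge-m-4\sigma+\min_l\omega_l\ge-(m+1).$$

By Lemma 1, the perturbed problem lies in $bd(\Pi_s)$. Every perturbation of size less than $1$ is unbounded along $e_0$. So the enlarged problem has $\Delta=1$, whatever $f$ is.

**7. Relation to earlier work.** The closest work is [5], together with the description of $bd(\Pi_s)$ in [6]. For finite solvable problems, (3) agrees with the primal-dual distance of [7], [16], [17]. Corollary 2 is most striking for $p=1$. There both distances in (3) are computable in polynomial time, since a cross-polytope lies in a convex set exactly when its vertices do. Yet deciding whether $\Delta(\pi)\le1$ is not in NP unless $\mathrm{NP}=\exists\mathbb R$. Our proofs use the norm in $\mathbb R^{n+1}$ only through (5). They therefore also cover the norm $\max\{\|a\|_p,|b|\}$, which places (1) in Renegar's framework [5, sect. 7].

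Simultaneous correction of an improper primal-dual pair in the Euclidean matrix norm was studied by Erokhin [8] and by Volkov et al. [20]. Garajová and Hladík [12] proved that it is NP-hard to decide whether an interval linear program has a solvable scenario. Barratt, Angeris, and Boyd [2] proved NP-hardness of repairing a parametrized convex program. In these two hardness results, the input specifies how the coefficients may move. Theorem 1 has no such freedom, and it reproduces exact values and the topology of the solution set.

Several ideas used here come from elsewhere. The model for Corollary 3 is Mnëv's universality theorem [15]; see also [1]. Squaring by means of inversions appears in [1], and the circle operations of Lemma 3 are in the spirit of planar linkages [14]. The cancellation of the first sum in (17) adapts Fletcher's exact differentiable penalty [9]. The pattern of the perturbations in section 4 was suggested by the tight cuts in Gale's theorem on flows with prescribed marginals [10].

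We have not treated $p\notin\{1,2,\infty\}$, and the constructions require $n$ to grow. The results do not exclude a nonconvex variational expression for $\Delta$. They show that, for the three norms considered, evaluating any such expression exactly is at least as hard as minimizing a nonnegative polynomial over a polytope, normalized as in Theorem 1.
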